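# Learning Another Player's Preferences: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the learning rates of Kimbrough, Robalino, and Robson (2017). Two-stage games are drawn uniformly using $N$ outcomes. A player needs on the order of $N^4$ examples if he learns each game separately, $N^2$ if he learns each subgame separately, and $N$ if he fits a single preference ordering to his opponent's choices before seeing the game to be played. The upper bounds hold for every error tolerance and the lower bounds, as in the original, for tolerances below $1/6$. The proof uses union bounds and one symmetry, and no theorem from learning theory. We also show that a single ordering is needed: if the ordering may vary with the game, the worst-case rate is $N\log N$.

## 1. Introduction

A player has a *theory of preferences* if he explains an opponent's choices by attributing preferences to her. Kimbrough, Robalino, and Robson (2017), hereafter KRR, measure the value of this capacity by the number of examples it saves. Their Proposition 1 compares a naive player, a *ToP* player who remembers pairwise choices, and a *ToP\** player who also imposes transitivity. With $N$ outcomes and uniformly drawn games, these players need on the order of $N^4$, $N^2$, and $N$ examples to reach a fixed small probability of error.

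In this paper we prove all six bounds from first principles, with explicit constants. The difficult one is the linear upper bound. A union bound over the $N!$ orderings that the player might adopt gives only $N\log N$. We therefore round his ordering to $k$ grades of nearly equal size. This loses at most a fraction $1/k$ of the comparisons, it creates no conflict with the data, and it leaves only $k^N$ possibilities. A union bound over these gives the linear rate.

The three lower bounds follow from one observation. In a third of the games, exchanging the opponent's utilities for two outcomes reverses the correct move. If the game is new to the player, the exchange does not affect the move he makes.

One point of interpretation matters. KRR describe the *ToP\** player as fitting an ordering to the data and then responding to it, and we adopt this meaning. Their formal definition can also be read as allowing a different ordering for each game. We show that the linear upper bound is false under that reading, and determine the correct rate. This supplement is not used in the main proof, which is all in Appendix A.

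### 1.1. Related Literature

What do the existing proofs require? KRR follow Kalai (2003) in using the theory of probably approximately correct (PAC) learning. They introduce three families of functions and estimate the P-dimension of each, relying on Kalai's calculation for linear orders. They then invoke a general theorem that converts dimension into sample size.

The shortest earlier route to the linear rate that we know appears in Behnezhad and Ferrante (2026, Lemma 1), in the context of sorting. No ordering can orient a cycle cyclically, so linear orders have Vapnik–Chervonenkis dimension at most $N-1$, and the theorem of Blumer, Ehrenfeucht, Haussler, and Warmuth (1989) applies. The work lies in that theorem, whose proof uses a second sample, a symmetrization argument, and the Sauer–Shelah lemma. Daliri and Mackey (2026, Section 4.1) likewise use a general uniform deviation bound. These arguments cover arbitrary distributions of pairs. Ours exploits the uniform distribution that KRR assume.

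Rounding an ordering to a few grades is an established device. It is the "coarsening" of Guruswami, Håstad, Manokaran, Raghavendra, and Charikar (2011), applied to random ordering problems by Singer, Sudan, and Velusamy (2021) and by Yu (2026). Wang, Mazumdar, and Wornell (2015) and Mao, Weed, and Rigollet (2018) give related counts of the permutations needed to approximate all others. The union bound over a finite class is the "Occam's razor" argument of Blumer et al. (1987), and combining it with a finite approximation is the idea behind bracketing (van der Vaart, 1998, Chapter 19).

For the lower bounds we use the same set of games as KRR. Drawing the unknown object at random and examining unseen instances is standard, as in Ehrenfeucht, Haussler, Kearns, and Valiant (1989). Appendix B adapts known calculations for random acyclic graphs: see Simon, Crippa, and Collenberg (1993) on the transitive closure, and Blanchard, Curien, Krause, and Reisach (2025) on monotone paths.

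Our contribution is to combine the rounding and the exchange into a complete proof of KRR's proposition. It needs no notion of dimension, no second sample, and no concentration inequality.

## 2. Theoretical Considerations

We recall KRR's model. There is a set $Z$ of $N\ge4$ outcomes, on which Players 1 and 2 have one-to-one utility functions $u_1$ and $u_2$. Player 1 knows $u_1$, which is fixed throughout, but not $u_2$.

A *game* is a 4-tuple $(z_1,z_2,z_3,z_4)$ of distinct outcomes, and $G$ is the set of all games. Player 1 selects either the left pair $\{z_1,z_2\}$ or the right pair $\{z_3,z_4\}$. Player 2 then takes the outcome she prefers from that pair. Player 1 has a unique subgame perfect move, and we say that he *errs* if he makes the other one.

Games $g_1,\dots,g_M$ and $g$ are drawn independently and uniformly from $G$. The *history* $h$ lists the *examples* $g_1,\dots,g_M$, with Player 2's choices from both pairs of each. Player 1 sees $h$ and then plays the *terminal game* $g$.

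### 2.1. Strategies

A strategy $\sigma$ specifies a move $\sigma(h,g)$. There are three types.

**Definition 1.** *A naive strategy best responds to the recorded choices if $g$ is among the examples. Otherwise its move depends on $g$ alone.*

**Definition 2.** *A ToP strategy best responds to a conjecture about Player 2 that agrees with her recorded choice in any pair of $g$ that occurs in $h$. If neither pair occurs in $h$, its move depends on $g$ alone.*

The last sentence of each definition expresses KRR's assumption that these types start afresh in a new game or subgame (see their Section 1.1). It is used only for the lower bounds.

**Definition 3.** *A ToP\* strategy selects, for each $h$, a strict linear ordering $\succ_h$ of $Z$ that agrees with all the choices in $h$. In every $g$ it best responds to an opponent with preferences $\succ_h$.*

The rule for selecting among the consistent orderings is arbitrary.

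### 2.2. Learning

**Definition 4.** *A strategy learns $G$ after $M$ examples with probability at least $1-\varepsilon$ if, for every one-to-one $u_2$, it errs with probability at most $\varepsilon$.*

The following is KRR's Proposition 1, with explicit constants. It is proved in Appendix A.

**Proposition 1.** *Let $N\ge4$ and $0<\varepsilon<1$. Put $k=\lceil5/\varepsilon\rceil$ and*
$$U(\varepsilon)=2k\ln k,\qquad L(\varepsilon)=\frac{1-6\varepsilon}{16}.$$
*Let $\sigma$ be a naive, ToP, or ToP\* strategy as in Definitions 1–3, and set $\alpha=4$, $2$, or $1$, respectively.*

*1) If $M\ge N^\alpha\, U(\varepsilon)$, then $\sigma$ learns $G$ after $M$ examples with probability at least $1-\varepsilon$.*

*2) If $M<N^\alpha L(\varepsilon)$, then it does not.*

Clearly $L(\varepsilon)\le U(\varepsilon)<\infty$. KRR leave $U$ unspecified. Our $L$ is eight times theirs, and both are positive exactly when $\varepsilon<1/6$.

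Consider now the wider reading of *ToP\** mentioned in the Introduction. Call a strategy *game-by-game* if each move $\sigma(h,g)$ is a best response to some ordering that agrees with $h$, where this ordering may depend on $g$. The next result is proved in Appendix B.

**Proposition 2.** *1) For every $u_2$ and $M\ge1$, each game-by-game strategy errs with probability at most $8N(1+\ln N)/M$.*

*2) There is a game-by-game strategy that, when $u_2=u_1$ and $M\le\frac15N\ln N$, errs with probability at least $\frac13-O(N^{-1/5}\ln N)$.*

For fixed $\varepsilon<1/3$, the number of examples that guarantees learning by every game-by-game strategy is therefore of order $N\log N$. The strategy in part 2 is a version of a pessimistic rule that KRR mention: it expects the worst from any choice that transitivity does not settle. The linear upper bound cannot be extended to cover it.

## 3. Conclusions

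In KRR's uniform model, each learning rate reflects how much a player must record. The naive player records about $N^4$ games, and the *ToP* player about $N^2$ pairs. A single ordering is described, to any fixed accuracy, by a bounded grade for each of the $N$ outcomes. Counting these descriptions is enough to establish the advantage of transitivity.

## Appendices

## A. Proof of Proposition 1

We take the upper bounds first. Note that the left pairs of the $M$ examples are independent and uniform over the $\binom N2$ pairs of outcomes. Each pair of $g$ is also uniform, and $g$ is independent of $h$.

**Lemma 1.** *For every $u_2$ and every integer $k\ge2$, the probability of error is at most*
$$e^{-M/N^4},\qquad 2e^{-M/N^2},\qquad \frac4k+k^Ne^{-M/k}$$
*for a naive, a ToP, and a ToP\* strategy, respectively.*

*Proof.* A naive strategy errs only if $g$ is not an example, which has probability $(1-1/|G|)^M\le e^{-M/N^4}$. A *ToP* strategy errs only if one of the two pairs of $g$ is missing from $h$, which has probability at most $2\big(1-1/\binom N2\big)^M\le2e^{-M/N^2}$.

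For *ToP\**, call any map $c:Z\to\{1,\dots,k\}$ a *grading*. It *reverses* a pair if it gives a strictly lower grade to the outcome that Player 2 prefers. It is *bad* if it reverses more than a fraction $1/k$ of all pairs. Let $E$ be the event that some bad grading reverses no pair in $h$. There are $k^N$ gradings, so
$$\Pr(E)\le k^N(1-1/k)^M\le k^Ne^{-M/k}.$$

Fix a history $h$ outside $E$. List the outcomes from worst to best according to $\succ_h$, and cut the list into at most $k$ consecutive blocks of size at most $\lceil N/k\rceil$. Let $c$ assign each outcome the number of its block.

Since $\succ_h$ agrees with $h$, the grading $c$ reverses no pair in $h$, and so it is not bad. Each outcome shares its grade with at most $\lceil N/k\rceil-1\le(N-1)/k$ others, so $c$ ties at most a fraction $1/k$ of all pairs. Any pair that $\succ_h$ ranks wrongly is either reversed or tied by $c$. Such pairs therefore form a fraction at most $2/k$ of all pairs.

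Player 1 errs only if $\succ_h$ ranks one of the two pairs of $g$ wrongly. Given $h$, this has probability at most $4/k$. Adding $\Pr(E)$ gives the bound. ∎

Now let $k=\lceil5/\varepsilon\rceil$ and $M\ge N^\alpha\cdot2k\ln k$. The three bounds are at most $k^{-2k}$, $2k^{-2k}$, and $4/k+k^{-N}$, respectively. Each is at most $5/k\le\varepsilon$, which proves part 1.

We turn to the lower bounds. Let $F$ be the set of games in which Player 1's best and worst outcomes of the four, denoted $b$ and $w$, form a pair. The best outcome is equally likely to be paired with each of the other three, so $\Pr(g\in F)=1/3$. In such a game, Player 1 should select $\{b,w\}$ if and only if $u_2(b)>u_2(w)$.

**Lemma 2.** *Let $\sigma$ and $\alpha$ be as in Proposition 1. Draw $u_2$ uniformly from the bijections $Z\to\{1,\dots,N\}$, independently of the games. Then $\sigma$ errs with probability at least $\frac16(1-16M/N^\alpha)$.*

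*Proof.* Say that an example *matches* $g$ if it equals $g$ (when $\alpha=4$), shares a pair with $g$ (when $\alpha=2$), or shares an outcome with $g$ (when $\alpha=1$). Given $g$, one example matches with probability at most
$$\frac1{N(N-1)(N-2)(N-3)},\qquad\frac4{\binom N2},\qquad\frac{16}N,$$
respectively. Since $N\ge4$, each of these is at most $16/N^\alpha$. So, with probability at least $\frac13(1-16M/N^\alpha)$, the game $g$ lies in $F$ and no example matches it.

Fix any such games $g_1,\dots,g_M,g$, and exchange the values $u_2(b)$ and $u_2(w)$. This reverses the correct move. It leaves the actual move unchanged: when $\alpha=4$ or $2$ that move depends on $g$ alone, and when $\alpha=1$ the history is unchanged, because no example contains $b$ or $w$. The exchange thus pairs off the bijections so that $\sigma$ errs for exactly one in each pair. The conditional probability of error is $1/2$. ∎

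If $M<N^\alpha(1-6\varepsilon)/16$, the probability of error averaged over $u_2$ exceeds $\varepsilon$. It then exceeds $\varepsilon$ for some $u_2$. This proves part 2 and completes the proof of Proposition 1. ∎

## B. Proof of Proposition 2

Say that $x$ is *revealed preferred* to $y$ if there is a chain $x=x_0,x_1,\dots,x_\ell=y$ in which each outcome has been seen chosen over the next. A pair is *unsettled* if neither member is revealed preferred to the other. Every ordering that agrees with the data ranks all settled pairs correctly.

*Part 1.* Let $f(m)$ be the expected fraction of unsettled pairs after $m$ independent uniform pairs are observed. The function $f$ is nonincreasing. Considering only the left pairs of the examples shows that the probability of error is at most $2f(M)$.

Let $K$ be Poisson with mean $M/2$. Markov's inequality gives $\Pr(K\le M)\ge1/2$, so $f(M)\le2\,\mathbb Ef(K)$. When $K$ pairs are drawn, the pairs are observed independently of one another, each with probability $1-e^{-\lambda}$, where $\lambda=M/(N(N-1))$.

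Fix $x$ and mark it. Scan the outcomes below $x$ in decreasing order of $u_2$, marking each one that forms an observed pair with an outcome already marked. The scan marks exactly the outcomes to which $x$ is revealed preferred. Each step examines fresh pairs, so when $s$ outcomes are marked, the next is skipped with conditional probability $e^{-\lambda s}$. The expected number skipped while exactly $s$ are marked is at most
$$\sum_{j\ge1}e^{-\lambda sj}=\frac1{e^{\lambda s}-1}\le\frac1{\lambda s}.$$
Summing over $1\le s\le N$ and over $x$, the expected number of unsettled pairs is at most $N(1+\ln N)/\lambda$. Dividing by $\binom N2$ gives $\mathbb Ef(K)\le2N(1+\ln N)/M$. The probability of error is at most four times this.

*Part 2.* In a game in $F$, let the strategy use a consistent ordering that ranks $w$ above $b$ whenever there is one. In all other cases let it use any consistent ordering.

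Such an ordering exists whenever $b$ is not revealed preferred to $w$. To obtain one, start from the true ordering and move $b$, together with everything to which $b$ is revealed preferred, to the bottom, keeping their relative order. Hence, when $u_2=u_1$, the strategy errs in a game in $F$ unless $b$ is revealed preferred to $w$.

Fix $g\in F$. The history has $2M$ positions for pairs. Given the pairs in all other positions, the pair in any one position is uniform over $\binom{N-2}2$ possibilities. By a union bound over positions, any $\ell$ specified distinct pairs all occur with probability at most $p^\ell$, where $p=2M/\binom{N-2}2$.

A chain from $b$ to $w$ is determined by its set of intermediate outcomes, since $u_2$ decreases along it. The probability that such a chain is observed is therefore at most
$$\sum_{j=0}^{N-2}\binom{N-2}j p^{\,j+1}=p(1+p)^{N-2}\le p\,e^{4M/(N-3)}.$$
For $M\le\frac15N\ln N$ we have $p=O(N^{-1}\ln N)$ and $e^{4M/(N-3)}=O(N^{4/5})$, so this probability is $O(N^{-1/5}\ln N)$. Since $\Pr(g\in F)=1/3$, the claim follows. ∎
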